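# A TAUBERIAN THEOREM FOR UNDISCOUNTED VALUE ITERATION IN DENUMERABLE DECISION PROCESSES AND GAMES WITH BOUNDED REWARDS AND BOUNDED MEAN RETURN TIMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is the undiscounted value iteration (VI) method for Markov decision processes (MDP's) and zero-sum stochastic games with denumerable state space and *bounded* rewards. Let $V_n$ be the value of the $n$-stage problem. For communicating MDP's satisfying Hordijk's Lyapunov function condition (LFC), Cavazos-Cadena [5] showed that the differences $V_{n+1}-V_n$ and the relative value functions converge in the Cesàro sense. He asked whether communication can be dispensed with, and whether ordinary convergence holds. Behind these questions lies a general one:

*When does Cesàro convergence of the VI differences force their ordinary convergence?*

Because of periodicity, ordinary convergence must be understood as convergence of $V_{n+D}-V_n$ for a fixed lag $D$. Results of this kind are known in the following cases:

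(a) MDP's with finitely many states and actions [14];

(b) infinite MDP's under stability and aperiodicity hypotheses [2, 12], including aperiodic models under LFC [6, 7];

(c) games with $N$ states whose optimality equation has a solution with constant gain. In this case the orbits are asymptotically periodic, and Lemmens and Scheutzow [13] proved that the period is at most $\binom{N}{\lfloor N/2\rfloor}$; see also [1, 9].

In all these models the optimality equation is solvable. That property can be lost even with finitely many states, once the action sets are infinite and there are several recurrent classes [3].

Apart from boundedness of the rewards, the main result below, Theorem (2.1), requires a single condition:

(1) There is a finite set $K$ such that, from each state, the mean time to reach $K$ is bounded over all strategies.

This is the first of the three clauses of LFC, with a finite set in place of one state. Under (1), *$V_n/n$ converges on $K$ if and only if $V_{n+D}-V_n$ converges at every state*. The lag $D$ is explicit, and depends only on the size of $K$ and on the bound for the mean return time from $K$. There may be two players, the action sets are arbitrary, and the gain may vary with the state. Nothing is assumed about continuity, communication, aperiodicity or the optimality equation. The first moment in (1) cannot be replaced by any lower moment, and the lag is optimal when $K$ is the whole state space. Ziliotto's Tauberian theorem for games [17] passes from Abel to Cesàro convergence; the present one passes from Cesàro convergence to convergence of the lagged differences themselves.

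Theorem (2.2) adds the tail condition

(2) the Lyapunov function vanishes in the mean along long excursions from $K$, uniformly over strategies.

Under (1) and (2), the lagged differences converge for every MDP, whatever its chain structure, and for every game in which $K$ is a single state.

Section 2 describes the model and states the results. Section 3 develops the tools, and Sections 4 and 5 contain the proofs. Section 6 gives examples on sharpness, and Section 7 some final comments.

## 2. Decision model and main results

The state space $S$ is finite or denumerable. At state $x$ the maximizer selects $a\in A(x)$ and the minimizer selects $b\in B(x,a)$, where these are arbitrary nonempty sets. A reward $r(x,a,b)$ is paid, and the system moves to $y$ with probability $p(y|x,a,b)$. Simultaneous moves are covered by letting $a$ and $b$ be mixed actions. The model is an *MDP* when every $B(x,a)$ is a singleton. Set

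$$\Psi f(x):=\sup_a\inf_b\Big[r(x,a,b)+\sum_y p(y|x,a,b)f(y)\Big],\qquad Pf(x):=\sup_{a,b}\sum_y p(y|x,a,b)f(y).$$

Both operators are monotone and commute with the addition of constants. Moreover, $P$ is sublinear, and

$$\Psi f-\Psi f'\le P(f-f').\tag{2.1}$$

The supremum norm is denoted by $\|\cdot\|$. For the set $K$ introduced next, $|f|_K:=\max_{y\in K}|f(y)|$, and $\tilde f$ is the function equal to $0$ on $K$ and to $f$ elsewhere.

ASSUMPTION (2.1). *(i) The reward is bounded, and is normalized so that $\|r\|\le1$.*

*(ii) There are a nonempty finite set $K\subset S$ and a function $l:S\to[1,\infty)$ such that $1+P\tilde l\le l$.*

Let $X_t$ be the state at time $t$ and $T:=\min\{t>0\mid X_t\in K\}$. Part (ii) means that, for each $x$, $E[T|X_0=x]$ is bounded over all strategies of the two players. When $S$ is finite it always holds, with $K=S$ and $l\equiv1$.

**Value Iteration.** Define $V_0:=0$, $V_{n+1}:=\Psi V_n$, and $g_n:=V_n/n$ for $n\ge1$. Thus $g_n$ is the Cesàro mean of the first $n$ differences $V_{t+1}-V_t$. For $\tau>0$ let

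$$\omega(\tau):=\sup_{s,t\ge\tau}|g_s-g_t|_K .$$

**The Lag.** For a positive integer $m$ put

$$\sigma(m):=\binom{m}{\lfloor m/2\rfloor},\qquad D(m):=\operatorname{lcm}\{1,2,\dots,\sigma(m)\}.$$

The following notation is kept throughout:

$$H:=\max_{y\in K}l(y),\qquad q:=\lfloor H\rfloor,\qquad N:=q|K|,\qquad D:=D(N).$$

THEOREM (2.1). *Under Assumption (2.1), the following assertions hold.*

*(i) There is a constant $C$, depending only on $|K|$ and $H$, such that for all $n\ge1$ and $x\in S$,*

$$|V_{n+D}(x)-V_n(x)-Dg_n(x)|\le C\Big[\Big(\omega(n/8)+\frac1n\Big)^{1/3}+\frac{l(x)}n\Big].$$

*(ii) The sequence $\{g_n\}$ converges on $K$ if and only if $\{V_{n+D}-V_n\}$ converges pointwise on $S$. In that case $g(x):=\lim_n g_n(x)$ exists for every $x\in S$, and*

$$\lim_{n\to\infty}[V_{n+D}(x)-V_n(x)]=Dg(x).$$

*(iii) Suppose that $\{g_n\}$ converges on $K$ and that, for some $\alpha>0$, $p(y|y,a,b)\ge\alpha$ for all $y\in K$ and all $a,b$. Then $V_{n+1}-V_n\to g$ pointwise on $S$.*

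To formulate condition (2), let $\delta_0:=l$ and $\delta_{j+1}:=P\tilde\delta_j$. Then $\delta_j(x)$ is the supremum over strategies of $E[l(X_j)I[T>j]\,|\,X_0=x]$.

ASSUMPTION (2.2). *For each $x\in S$, $\delta_j(x)\to0$ as $j\to\infty$.*

For an MDP with $K=\{z\}$, this follows from LFC and the usual continuity-compactness conditions; see [11, pp. 43–44] and [5, Lemma (3.1)].

THEOREM (2.2). *Let Assumptions (2.1) and (2.2) hold.*

*(i) If the model is an MDP, then $g=\lim_n g_n$ exists and $V_{n+D}-V_n\to Dg$ pointwise.*

*(ii) If $K=\{z\}$, the same is true with two players, and $g$ is constant. Hence the relative value functions $R_n:=V_n-V_n(z)$ satisfy $R_{n+D}-R_n\to0$ pointwise.*

*(iii) If $K=\{z\}$ and $\inf_{a,b}p(z|z,a,b)>0$, then $R_n$ converges pointwise to a function $h$ with $|h|\le2l$ and $g+h=\Psi h$.*

REMARK (2.1). For finite $S$, Theorem (2.1)(ii) and [17, Theorem 1.2] show that convergence of the normalized discounted values, of $V_n/n$, and of $V_{n+D}-V_n$ are equivalent. By [4], they all hold when the players have finitely many pure actions. With two players and compact action sets $V_n/n$ may diverge [16], so Theorem (2.2)(i) does not extend to games.

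## 3. Preliminaries

Assumption (2.1) is in force in this section and the next. Time intervals consist of integers. The letter $C$ denotes constants that depend only on $|K|$ and $H$ and may change from line to line.

The plan is as follows. The values of $g_t$ on $K$ at $q$ consecutive times form a vector in $\mathbb R^N$. Lemma (3.3) shows that, at most times, the distance between two such vectors is almost unchanged by a time shift. Lemma (3.5) shows that this forces certain distances to double when the lag is doubled. In Section 4 the doubling is repeated up to lags of order $n$, where Cesàro convergence makes the distances small.

LEMMA (3.1). *For $m,n\ge1$,*

$$\|g_m-g_n\|\le\frac{2|m-n|}{\max\{m,n\}},\qquad g_{m+1}-g_{n+1}\le P(g_m-g_n)+\frac{4|m-n|}{mn}.$$

*The second inequality remains true when $g_{m+1}-g_{n+1}$ and $g_m-g_n$ are replaced by their absolute values.*

*Proof.* By (2.1), $\|V_m-V_n\|\le|m-n|$ and $\|g_n\|\le1$. For $m>n$, the identity $m(g_m-g_n)=V_m-V_n-(m-n)g_n$ gives the first inequality.

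Next, write $pf$ for $\sum_yp(y|x,a,b)f(y)$. Then $g_{n+1}(x)=\sup_a\inf_b\,(r+n\,pg_n)/(n+1)$, and

$$\frac{r+m\,pg_m}{m+1}-\frac{r+n\,pg_n}{n+1}=p(g_m-g_n)-\frac{p(g_m-g_n)}{m+1}+\frac{(n-m)(r-pg_n)}{(m+1)(n+1)}.$$

Each of the last two terms is at most $2|m-n|/(mn)$ in absolute value, which proves the second inequality. Interchanging $m$ and $n$ gives the last assertion. ∎

**Subsolutions and Records.** Let $\Gamma>0$ and $\gamma\ge0$. A sequence $\{f_t\}_{t\ge t_0}$ of functions on $S$ is a *$(\Gamma,\gamma)$-subsolution* if

$$\|f_t\|\le\Gamma\quad\text{and}\quad f_{t+1}\le Pf_t+\gamma,\qquad t\ge t_0.$$

For such a sequence, and for a slope $\beta>0$ with $\beta\ge\gamma$, define

$$u_t:=\max_{y\in K}f_t(y),\qquad M_t^\beta:=\max\Big\{\Gamma+\beta t_0,\ \max_{t_0\le s\le t}(u_s+\beta s)\Big\},$$

and, for $t\ge t_0+q$,

$$U_t:=\max_{t-q<s\le t}u_s .$$

A time $t$ is a *$\beta$-record* if $u_t+\beta t=M^\beta_t$. A time $t\ge t_0+q$ is *$\beta$-covered* if $(t-q,t]$ contains a $\beta$-record. This construction is a discrete form of F. Riesz's rising sun argument.

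LEMMA (3.2). *Every $(\Gamma,\gamma)$-subsolution has the following properties.*

*(i) $0\le M^\beta_{t+1}-M^\beta_t\le(\beta+\gamma)H$, and the increment is zero unless $t+1$ is a $\beta$-record.*

*(ii) Let $t$ be a $\beta$-record and $\beta'\ge\beta$. Then $t$ is a $\beta'$-record and, for $t_0\le s<t$, the number of $\beta'$-records in $(s,t]$ is at least*

$$\frac{(\beta'-\beta)(t-s)}{(\beta'+\gamma)H}.$$

*(iii) If $s\ge t_0$ and $t-s>2\Gamma/\beta$, then $(s,t]$ contains a $\beta$-record.*

*(iv) If $s$ and $t$ are $\beta$-covered, then $|U_t-U_s|\le3H\beta|t-s|$.*

*(v) If $n\ge2$, $t_0=\lceil n/2\rceil$ and $\beta\ge8\Gamma/n$, then*

$$f_n\le\max_{t_0\le t\le n}[u_t-\beta(n-t)]+2\beta\tilde l .$$

*Proof.* (i) Write $M_t=M_t^\beta$. It will be shown by induction that

$$f_t+\beta t\le M_t+(\beta+\gamma)\tilde l .\tag{3.1}$$

This is clear at $t_0$. If it holds at $t$, then

$$f_{t+1}+\beta(t+1)\le M_t+(\beta+\gamma)(P\tilde l+1)\le M_t+(\beta+\gamma)l .$$

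Outside $K$ this gives (3.1) at $t+1$, while on $K$ (3.1) holds by the definition of $M_{t+1}$. Restricting the last display to $K$ yields the bound in (i). The other assertions in (i) follow from the definition of $M_t$.

(ii) For $t_0\le s\le t$,

$$M_s^{\beta'}\le M_t^\beta+(\beta'-\beta)s=u_t+\beta't-(\beta'-\beta)(t-s).$$

Taking $s=t$ shows that $t$ is a $\beta'$-record. Hence $M_t^{\beta'}-M_s^{\beta'}\ge(\beta'-\beta)(t-s)$, and (i) gives the count.

(iii) Here $M_t\ge\beta t-\Gamma>\Gamma+\beta s\ge M_s$.

(iv) Let $t$ be covered, and let $t'$ be the last record in $(t-q,t]$. Then

$$M_t=u_{t'}+\beta t'\le U_t+\beta t\le M_t+\beta q .$$

By (i), the increments of $M_t-\beta t$ are at most $2\beta H$ in absolute value. Thus $|U_t-U_s|\le2\beta H|t-s|+\beta q$, and $q\le H$.

(v) Since $n-t_0\ge n/4$, it follows that $\Gamma+\beta t_0\le\beta n-\Gamma\le u_n+\beta n$. Therefore $M_n=\max_{t_0\le t\le n}(u_t+\beta t)$, and (3.1) applies. ∎

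LEMMA (3.3). *Let $\{f_t\}_{t\ge t_0}$ be a $(\Gamma,\gamma)$-subsolution.*

*(i) For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$ and $H$, with the following property. If $\ell\ge C_\eta$ is an integer and $\gamma\le\Gamma/\ell$, then there is a set $E$ of at most $\eta\ell$ times, containing $[t_0,t_0+q)$, such that*

$$|U_t-U_s|\le C_\eta\,\Gamma\,|t-s|/\ell,\qquad s,t\in[t_0,t_0+\ell]\setminus E .$$

*(ii) Let $d\ge1$, and suppose that $|u_{t+d}-u_t|\le\beta$ for all $t\ge t_0$, where $\beta>0$ and $\beta\ge\gamma$. Then, with $C_d$ depending only on $d$ and $H$,*

$$|U_t-U_s|\le C_d\,\beta\,|t-s|,\qquad s,t\ge t_0+2\Gamma/\beta+q+1 .$$

*Proof.* Since $H<q+1$, there is $\kappa>1$ such that

$$c:=\frac{\kappa-1}{(\kappa+1)H}-\frac1{q+1}>0 .$$

Call an interval $(s,t]$ with $s\ge t_0$ *long* if $t-s\ge q+1$. Lemma (3.2)(ii), with the endpoint $t$ discarded, gives the following fact.

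(∗) If $(s,t]$ is long and $t$ is a $\beta$-record, then the open interval $(s,t)$ contains at least $c(t-s)$ records of slope $\kappa\beta$.

(i) Put $\beta_i:=\kappa^i\Gamma/\ell$. By Lemma (3.2)(iii) there is a $\beta_0$-record $t_1\in(t_0+\ell,t_0+4\ell]$. Let $Z_i$ consist of $t_0$ and the $\beta_i$-records in $(t_0,t_1]$. These sets increase with $i$.

Consecutive points of $Z_i$ divide $(t_0,t_1]$ into intervals. Let $L_i$ be the total length of the long ones. By (∗), $|Z_{i+1}|-|Z_i|\ge cL_i$, so that $c\sum_iL_i\le4\ell$. Hence $L_i\le\eta\ell/2$ for some $i\le8/(c\eta)$.

For this $i$, let $E$ be the union of $[t_0,t_0+q)$ and the long intervals. Then $|E|\le\eta\ell$ as soon as $\ell\ge2q/\eta$. Every time in $[t_0,t_0+\ell]\setminus E$ is $\beta_i$-covered, and Lemma (3.2)(iv) gives the estimate.

(ii) There is a $\beta$-record $t_1\le t_0+2\Gamma/\beta+1$. If $t$ is a $\beta$-record, then $u_{t+d}+\beta(t+d)\ge M_t^\beta$, so $(t,t+d]$ contains another one. Thus, from $t_1$ on, consecutive $\beta$-records are at most $d$ apart. By (∗), each multiplication of the slope by $\kappa$ splits every long interval between consecutive records. After $d$ multiplications none is left. Every $t\ge t_1+q$ is therefore $\kappa^d\beta$-covered, and Lemma (3.2)(iv) applies. ∎

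The next lemma adapts the antichain coding of Lemmens and Scheutzow [13], who treated finite periodic orbits, to sequences that need not be periodic. For a vector $x$, $\max x$ denotes its largest coordinate.

LEMMA (3.4). *Let $m,J\ge1$, $\sigma=\sigma(m)$ and $\nu\ge\sigma+J\sigma(\sigma+1)$. Let $x_i\in\mathbb R^m$, $|i|\le\nu$, be such that $\max(x_i-x_j)=\lambda(i-j)$ depends only on $i-j$. Then $\lambda(Jd)=J\lambda(d)$ for some integer $d$ with $0<|d|\le\sigma$.*

*Proof.* A *list* is a multiset of nonzero integers in $[-\sigma,\sigma]$, each occurring at most $J$ times. The sum $\Sigma F$ of a list $F$ has absolute value at most $J\sigma(\sigma+1)$, so all indices used below lie in $[-\nu,\nu]$. Call $F$ *additive* if $\lambda(\Sigma F)=\sum_{k\in F}\lambda(k)$. Since $\lambda$ is subadditive, every sublist of an additive list is additive.

Suppose that the conclusion fails. Then no integer occurs $J$ times in an additive list. For $0\le i\le\sigma$, let $C_i$ be the set of coordinates $e$ such that

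$$x_i(e)-x_{i-\Sigma F}(e)=\lambda(\Sigma F)$$

for some additive list $F$ that is maximal under inclusion.

Let $i\ne j$ lie in $[0,\sigma]$. Choose a maximal additive list $F$ containing $i-j$, and a coordinate $e$ satisfying the last display. Thus $e\in C_i$. Since

$$[x_i(e)-x_j(e)]+[x_j(e)-x_{i-\Sigma F}(e)]=\lambda(i-j)+\lambda(\Sigma F-i+j),$$

and each bracket is at most the corresponding term on the right, $x_i(e)-x_j(e)=\lambda(i-j)$.

If $e$ also belonged to $C_j$, through a maximal additive list $F'$, then

$$\lambda(i-j+\Sigma F')\ge x_i(e)-x_{j-\Sigma F'}(e)=\lambda(i-j)+\lambda(\Sigma F').$$

Adjoining $i-j$ to $F'$ would then produce a larger additive list, which is impossible. Hence $C_i\not\subset C_j$.

Consequently, $C_0,\dots,C_\sigma$ are $\sigma+1$ pairwise incomparable subsets of an $m$-element set. This contradicts Sperner's theorem, according to which such a family has at most $\sigma(m)$ members. ∎

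Set $D':=D(2N)$. For a finite sequence $x=(x_i)_{|i|\le\nu}$ in $\mathbb R^N$ define, with maxima over all admissible indices,

$$\begin{aligned}
G(x)&:=\max_{i,i',j}\big|\,\|x_{i+j}-x_i\|-\|x_{i'+j}-x_{i'}\|\,\big|,\\
G^+(x)&:=\max_{i,i',j}\big|\max(x_{i+j}-x_i)-\max(x_{i'+j}-x_{i'})\big|,\\
Z(x)&:=\max_i\|x_{i+D'}-x_i\|.
\end{aligned}$$

LEMMA (3.5). *There are $\nu\ge2D'$ and $C$, depending only on $N$, such that every sequence $x$ as above satisfies*

*(i) $2\|x_{D'}-x_0\|\le\|x_{2D'}-x_0\|+CG(x)$;*

*(ii) $\|x_D-x_0\|\le C[G^+(x)+Z(x)]$.*

*Proof.* Take $\nu\ge 2D'$ large enough for both applications of Lemma (3.4) below.

Suppose first that $G(x)=0$. Apply Lemma (3.4) to the vectors $(x_i,-x_i)\in\mathbb R^{2N}$, with $J=2D'$. The function $\lambda(i-j)=\|x_i-x_j\|$ is even, so $d$ may be taken positive, and it divides $D'$. By subadditivity, $\lambda(jd)=j\lambda(d)$ for $1\le j\le J$. In particular $\lambda(2D')=2\lambda(D')$, and (i) holds.

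Suppose next that $G^+(x)=Z(x)=0$. Extend $x$ with period $D'$, and apply Lemma (3.4) in $\mathbb R^N$ with $J=D'$. Then $D'\lambda(d)=\lambda(D'd)=0$, so $x_{i+d}\le x_i$ for all $i$. Summing over a period shows that equality holds throughout. Since $d$ divides $D$, it follows that $x_D=x_0$.

Each assertion therefore has the form $F_1\le CF_2$, where $F_1,F_2$ are nonnegative, positively homogeneous, piecewise linear functions of $x$, and $F_1$ vanishes wherever $F_2$ does. The conclusion now follows as in Hoffman's error bound [10]. The space of sequences is a finite union of finitely generated cones on each of which both functions are linear, and it suffices to choose $C$ so that $F_1\le CF_2$ at the finitely many generators. ∎

## 4. Proof of Theorem (2.1)

*Proof of part (i).* Let $\nu$ be as in Lemma (3.5). By Lemma (3.1), the estimates (4.1), (4.5) and the one in part (i) are trivial for bounded $n$. Hence $n$ is assumed to exceed a threshold depending only on $|K|$ and $H$.

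**Step 1.** It will be proved that

$$n|g_{n+D'}-g_n|_K\le C\big(\omega(n/2)+1/n\big)^{1/3}.\tag{4.1}$$

Let $t_0:=\lceil n/2\rceil$. By Lemma (3.1), for each $k\ge1$ the sequence

$$f^k_t:=n|g_{t+k}-g_t|,\qquad t\ge t_0,$$

is a $(4k,16k/n)$-subsolution. Denote its associated sequences by $u^k_t$ and $U^k_t$, and put

$$\Lambda_k:=\max_{t_0\le t\le n}\Big[\frac{u_t^k}{k}-\frac{16(n-t)}{n}\Big].$$

Let $\theta:=(24\nu)^{-2}$. The central claim is that

$$\Lambda_{2k}\ge\Lambda_k-C\sqrt{k/n}\qquad\text{whenever $D'$ divides $k$ and $k\le\theta n$.}\tag{4.2}$$

Write $k=D'L$, $\beta:=16k/n$ and $\ell:=\lceil\sqrt{kn}\,\rceil$. Then $\nu L\le\ell\le n/12$ and $\ell\ge\sqrt n$. Let $t^*$ attain $\Lambda_k$. Since $\Lambda_k\ge0$ and $u^k_t\le4k$, necessarily $t^*\ge3n/4$, so that $t^*-2\ell\ge t_0$. Moreover, $t^*$ maximizes $u_t^k+\beta t$ on $[t_0,n]$, and the maximum is at least $\beta n\ge4k+\beta t_0$. Thus $t^*$ is a $\beta$-record of $\{f_t^k\}$.

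By Lemma (3.2)(ii), the interval $(t^*-\ell,t^*]$ contains at least $\ell/(3H)$ records of slope $2\beta$. By Lemma (3.2)(i), each such record $t$ satisfies

$$u^k_t+2\beta t=M_t^{2\beta}\ge M^{2\beta}_{t^*}-3\beta H\ell=u^k_{t^*}+2\beta t^*-3\beta H\ell ,$$

and hence

$$u^k_t\ge u^k_{t^*}-48Hk\ell/n.\tag{4.3}$$

Put $\eta:=1/(19H\nu(2\nu+1))$. For each $j=1,\dots,2\nu$, apply Lemma (3.3)(i) to $\{f_t^{jL}\}$, started at $t^*-2\ell$ and with length $3\ell$. This is legitimate because $16jL/n\le4jL/(3\ell)$. Let $E_j$ be the resulting exceptional set.

The number of times $t$ such that $t+iL\in E_j$ for some $|i|\le\nu$ and some $j$ is at most $(2\nu+1)(2\nu)(3\eta\ell)$, which is less than $\ell/(3H)$. Therefore some $t\in(t^*-\ell,t^*]$ satisfies (4.3) and

$$t+iL\in[t^*-2\ell,t^*+\ell]\setminus\bigcup_jE_j,\qquad|i|\le\nu .$$

For this $t$, define vectors in $\mathbb R^N$ by

$$x_i:=\big(n\,g_{t+iL-s}(y)\big)_{0\le s<q,\ y\in K},\qquad|i|\le\nu .$$

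Then $\|x_{i+j}-x_i\|=U^{jL}_{t+iL}$ for $j\ge1$, so Lemma (3.3)(i) gives $G(x)\le Ck^2/\ell$. Lemma (3.5)(i) and (4.3) now yield

$$\frac{U_t^{2k}}{2k}\ge\frac{U^k_t}{k}-\frac{Ck}{\ell}\ge\frac{u^k_{t^*}}{k}-C\Big(\frac\ell n+\frac k\ell\Big).\tag{4.4}$$

The maximum defining $U_t^{2k}$ is attained at a time in $[t^*-2\ell,t^*]$. Using that time in the definition of $\Lambda_{2k}$ gives $\Lambda_{2k}\ge\Lambda_k-C(\ell/n+k/\ell)$, which proves (4.2).

Along the lags $2^iD'$, the errors in (4.2) form a geometric series. Also, $\Lambda_k\le n\,\omega(n/2)/k$. Consequently, for every $k=2^iD'\le\theta n$,

$$\frac{n|g_{n+D'}-g_n|_K}{D'}\le\Lambda_{D'}\le\frac{n\,\omega(n/2)}{k}+C\sqrt{k/n}.$$

Let $\rho:=(\omega(n/2)+1/n)^{1/3}$, so that $n^{-2/3}\le\rho^2\le3$. For large $n$ there is $k=2^iD'$ between $\theta n\rho^2/6$ and $\theta n\rho^2/3$. This choice proves (4.1).

**Step 2.** The lag is now reduced to $D$:

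$$n|g_{n+D}-g_n|_K\le C\rho,\qquad\text{where now }\rho:=\big(\omega(n/4)+1/n\big)^{1/3}.\tag{4.5}$$

By (4.1), $n|g_{t+D'}-g_t|_K\le C\rho$ for all $t\ge n/2$. For $0<|j|\le2\nu$, consider the signed differences

$$f_t^j:=n(g_{t+j}-g_t),\qquad t\ge\lceil n/2\rceil+2\nu .$$

They form $(8\nu,32\nu/n)$-subsolutions, whose associated sequences satisfy $|u^j_{t+D'}-u^j_t|\le C\rho$.

Apply Lemma (3.3)(ii) with $d=D'$ and with $\beta$ a sufficiently large constant multiple of $\rho$. Since $2\Gamma/\beta\le Cn^{1/3}$, for large $n$ it follows that

$$|U^j_t-U^j_s|\le C\rho,\qquad s,t\in[n-\nu,n+\nu].$$

Take $x_i:=(n\,g_{n+i-s}(y))_{0\le s<q,\,y\in K}$. Then $\max(x_{i+j}-x_i)=U^j_{n+i}$, so $G^+(x)+Z(x)\le C\rho$. Lemma (3.5)(ii) gives (4.5).

**Step 3.** The sequence $n|g_{t+D}-g_t|$, $t\ge\lceil n/2\rceil$, is a $(4D,16D/n)$-subsolution. By (4.5), its values on $K$ are at most $C(\omega(n/8)+1/n)^{1/3}$. Lemma (3.2)(v), with $\beta=32D/n$, gives

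$$n|g_{n+D}-g_n|\le C\big(\omega(n/8)+1/n\big)^{1/3}+64D\,\tilde l/n .$$

Since $V_{n+D}-V_n-Dg_n=(n+D)(g_{n+D}-g_n)$, part (i) follows.

*Proof of part (ii).* Let $m\ge n\ge2$. By Lemma (3.1), the sequence $|g_{t+m-n}-g_t|$, $t\ge\lceil n/2\rceil$, is a $(2,8/n)$-subsolution, and $u_t\le u_n+4(n-t)/n$ for $t\le n$. Lemma (3.2)(v), with $\beta=16/n$, yields

$$|g_m-g_n|\le|g_m-g_n|_K+32\,\tilde l/n.\tag{4.6}$$

Thus, if $\{g_n\}$ converges on $K$, it converges pointwise on $S$ to a function $g$. In that case $\omega(\tau)\to0$ as $\tau\to\infty$, and part (i) shows that $V_{n+D}-V_n\to Dg$. The converse follows by averaging along each residue class modulo $D$.

*Proof of part (iii).* Put $e_t:=V_{t+1}-V_t-g_t=(t+1)(g_{t+1}-g_t)$. Then $\|e_t\|\le2$, and Lemma (3.1) gives

$$e_{t+1}\le Pe_t+8/t,\qquad |e_{t+1}|\le P|e_t|+8/t .$$

By part (ii), $e_n+\dots+e_{n+D-1}\to0$ pointwise.

Let $\mu_n:=\sup_{t\ge n/2}\max_Ke_t$ and $\mu:=\lim_n\mu_n$. Lemma (3.2)(v) gives $e_n\le\mu_n+32\tilde l/n$. Therefore

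$$e_{n+1}(y)\le\mu_n-\alpha[\mu_n-e_n(y)]+(32H+8)/n,\qquad y\in K .$$

Following the device of [8], choose $y\in K$ and $n_i\to\infty$ with $e_{n_i}(y)\to\mu$. The last inequality shows successively that $e_{n_i-j}(y)\to\mu$ for $j=1,2,\dots$, and so $D\mu=0$.

On $K$, then, $\limsup_ne_n\le0$ and the sums of $D$ consecutive terms tend to zero. Hence $e_n\to0$ on $K$. Lemma (3.2)(v), applied to $\{|e_t|\}$, extends this convergence to $S$. ∎

## 5. Proof of Theorem (2.2)

For parts (i) and (ii), Theorem (2.1) reduces the problem to Cesàro convergence.

*Proof of part (i).* The argument combines the averaging used in [5] with the comparison by excessive functions that is familiar from finite models; cf. [15]. Let $w$ be the pointwise limit of some subsequence of $\{g_n\}$. It suffices to prove that $\limsup_mg_m\le w$, because for a given $x$ the subsequence can be chosen so that $w(x)=\liminf_mg_m(x)$.

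Let $n\ge2$ belong to the subsequence, and put $\varepsilon_n:=|g_n-w|_K$ and $\varphi:=\min\{1,\tilde l/n\}$. From (4.6) and $\|g_n-w\|\le2$,

$$|g_n-w|\le\varepsilon_n+32\varphi.\tag{5.1}$$

In an MDP, $PV_n-1\le\Psi V_n\le V_n+1$. Hence $Pw\le g_n+2/n+\varepsilon_n+32\,l/n$, and in the limit $Pw\le w$. Also, $\Psi$ is convex, so $W:=n^{-1}\sum_{j<n}V_j$ satisfies

$$\Psi W\le W+g_n\le W+w+\varepsilon_n+32\varphi.\tag{5.2}$$

Define $L_0:=0$, and let $L_{k+1}$ equal $0$ on $K$ and $\varphi+PL_k$ elsewhere. These functions increase to a limit $L\le\tilde l$, which vanishes on $K$ and satisfies $L=\varphi+PL$ outside $K$. Induction gives $L\le\tilde\delta_j+j\tilde l/n$ for every $j$. Therefore, on all of $S$,

$$\varphi+PL\le L+\eta,\qquad\eta:=\max_K\delta_{j+1}+jH/n.\tag{5.3}$$

Since $W+n\ge0$ and $Pw\le w$, an induction using (2.1), (5.2) and (5.3) shows that

$$V_m\le W+n+32L+m(w+\varepsilon_n+32\eta),\qquad m\ge0 .$$

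Thus $\limsup_mg_m\le w+\varepsilon_n+32\eta$. Let $n\to\infty$ along the subsequence, and then let $j\to\infty$.

*Proof of part (ii).* The estimates needed are two-player forms of Lemmas (3.1)(ii) and (3.3)(ii) of [5]. Let $d_n:=V_{n+1}(z)-V_n(z)$, so that $|d_n|\le1$ and

$$d_n+R_{n+1}=\Psi R_n.\tag{5.4}$$

Induction gives $|R_n|\le2\tilde l$ and $P^n\tilde l\le\tilde\delta_n+\sum_{j=1}^n\delta_j(z)$. Hence, for all $m$ and $n$,

$$|V_{m+n}(z)-V_m(z)-V_n(z)|=|\Psi^nR_m(z)-\Psi^n0(z)|\le2\sum_{j=1}^n\delta_j(z).$$

Every limit point of $\{g_m(z)\}$ is therefore within $2n^{-1}\sum_{j=1}^n\delta_j(z)$ of $g_n(z)$. This bound tends to zero, so $\{g_m(z)\}$ converges. Finally, $|g_m(x)-g_m(z)|\le2l(x)/m$, so the limit is the same at every state.

*Proof of part (iii).* By Theorem (2.1)(iii), $d_n\to g$, so $\tau_n:=\sup_{s,t\ge n}|d_s-d_t|\to0$. From (5.4) and (2.1), induction on $j$ gives

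$$|R_s-R_t|\le4\tilde\delta_j+\tau_n\tilde l,\qquad s,t\ge n+j .$$

Thus $\{R_t\}$ converges pointwise to a function $h$ with $|h|\le2l$. Letting $s\to\infty$ and using (2.1) once more, $|\Psi R_t-\Psi h|\le4\delta_{j+1}+\tau_nl$ for $t\ge n+j$. Passing to the limit in (5.4) gives $g+h=\Psi h$. ∎

## 6. Examples

The first example shows that the moment required in Assumption (2.1) is the right one, even without control.

EXAMPLE (6.1). *Let $\phi\ge0$ satisfy $\phi(t)/t\to0$. There is an irreducible Markov chain, with rewards in $\{0,1\}$ and a state $z$ with $p(z|z)\ge1/2$, such that the return time to $z$ satisfies $E[\phi(T)|X_0=z]<\infty$ and $g_n(z)\to0$, but $V_{n+k}(z)-V_n(z)$ diverges for every $k\ge1$.*

Choose $c_i>4$ such that $\mu_i:=1+\sum_{k<i}c_k=o(\sqrt{c_i})$. Then choose even integers $j_i$ growing so fast that $\pi_i:=c_i/j_i$ satisfies

$$\sum_i\pi_i\le\tfrac12,\qquad\sum_i\pi_i\phi(j_i)<\infty,\qquad\sum_{k>i}\pi_k=o(\pi_i).$$

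From $z$, with probability $\pi_i$ the chain enters a deterministic loop that returns to $z$ after $j_i$ steps. With the remaining probability it stays at $z$. Put $b_i:=\lfloor j_i/\sqrt{c_i}\rfloor$. The reward is $1$ at the positions $[j_i/2,\,j_i/2+b_i)$ of loop $i$, and $0$ elsewhere.

During a passage through loop $i$, the reward collected never exceeds $2/\sqrt{c_i}$ times the time elapsed. The chain is null recurrent, so any finite number of loops is occupied with limiting frequency zero. Hence $g_n(z)\to0$.

On the other hand, the first loop of index at least $i$ begins after a mean time of at most $\mu_i/\pi_i=o(b_i)$, and its index is $i$ with probability tending to one. Consequently $E[r(X_{n_i})|X_0=z]\to1$ for $n_i:=j_i/2+b_i-1$. Thus $\limsup_n[V_{n+k}(z)-V_n(z)]\ge1$, whereas the only possible limit is $0$.

The next construction is the known one attaining the period bound of Gunawardena and Sparrow; see [1, 13].

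EXAMPLE (6.2). *Any lag for which Theorem (2.1)(ii) holds in all games with $N$ states is a multiple of $D(N)$.*

Let $|S|=N\ge2$ and $d\le\sigma(N)$. Take distinct subsets $F_0,\dots,F_{d-1}$ of $S$, of size $\lfloor N/2\rfloor$ and indexed modulo $d$. At $x$, the maximizer names either $S$ or a set $F_j$ with $x\in F_{j+1}$, and the minimizer picks the next state $y$ in the set named. The reward is $I_{F_0}(y)-I_{F_0}(x)$. Induction gives $V_n=I_{F_n}-I_{F_0}$. Hence $g_n\to0$, and $V_{n+k}-V_n$ converges only if $d$ divides $k$.

EXAMPLE (6.3). *There are games satisfying Assumptions (2.1) and (2.2), with $K=\{z\}$ and $H$ arbitrarily large, in which $\{V_n(z)\}$ is periodic with least period $2^{(1-o(1))H}$.* Thus the number $\sigma(N)<2^N$ entering the lag has the correct exponential order also when $K$ is one state.

Fix an even integer $m$. A *block* is a binary word

$$1^{m+1}\,0\,w_1\,0\,w_2\,0\cdots w_m\,0,$$

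where each $w_i$ has length $m$ and contains $m/2$ ones. Blocks have length $b=m^2+2m+2$. Concatenate them along a de Bruijn cycle, in which every string of $m$ blocks occurs exactly once. This produces a binary sequence $(\xi_n)_{n\in\mathbb Z}$ of period $d=b\,\sigma(m)^{m^2}$. With $H:=(m+1)b$, one has $\log_2d=(1-o(1))H$.

If $j\not\equiv n\pmod d$, then some $s\in[1,H]$ satisfies $\xi_{j-s}=1$ and $\xi_{n-s}=0$. When $j\not\equiv n\pmod b$, this holds because a run of $m+1$ ones occurs only at the start of a block. Otherwise, the two windows contain $m$ aligned blocks. These differ in some word $w_i$, and distinct words of equal weight are incomparable.

Let $S=\{0,\dots,H-1\}$ and $z=0$. From $x\ge1$ the system moves to $x-1$. At $0$ the maximizer picks $j$ with $\xi_j=1$, the minimizer picks $s\in[1,H]$ with $\xi_{j-s}=1$, and the next state is $s-1$. A move from $x$ to $y$ pays $\xi_{-y}-\xi_{-x}$. Both assumptions hold with $l(0)=H$ and $l(x)=x$ for $x\ge1$. The property just proved gives, by induction, $V_n(x)=\xi_{n-x}-\xi_{-x}$, and it also shows that $d$ is the least period.

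## 7. Concluding remarks

For bounded rewards and bounded mean return times to a finite set, Cesàro convergence of the VI differences has been shown to be equivalent to ordinary convergence at an explicit lag. Of the clauses of LFC, only the drift inequality is involved in this equivalence. The tail condition serves to establish the Cesàro limit and to pass to the optimality equation.

The equivalence is not a consequence of monotonicity and nonexpansiveness alone. For a nondecreasing 1-Lipschitz function $\psi$, the map

$$(v_1,v_2,v_3)\mapsto\big(v_1+1,\ v_3+\psi(v_1-v_3),\ v_3\big)$$

has both properties, and the second coordinate of its $(n+1)$-th iterate at $0$ is $\psi(n)$. The function $\psi$ can be chosen so that $\psi(n)/n$ converges while $\psi(n+k)-\psi(n)$ diverges for every $k\ge1$. Boundedness of the rewards excludes this behavior through Lemma (3.1).

Three questions are left open here: the best exponent in Theorem (2.1)(i), the smallest admissible lag when $K\ne S$, and the extent to which Theorem (2.1) holds for games with unbounded rewards dominated by a Lyapunov function.

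## REFERENCES

[1] M. AKIAN, S. GAUBERT, B. LEMMENS AND R. NUSSBAUM, *Iteration of order preserving subhomogeneous maps on a cone,* Math. Proc. Cambridge Philos. Soc., **140**, 157–176 (2006).

[2] A. ARAPOSTATHIS AND V. S. BORKAR, *Average cost optimal control under weak ergodicity hypotheses: Relative value iterations,* arXiv:1902.01048.

[3] J. BATHER, *Optimal decision procedures for finite Markov chains. Part I: Examples,* Adv. Appl. Probab., **5**, 328–339 (1973).

[4] T. BEWLEY AND E. KOHLBERG, *The asymptotic theory of stochastic games,* Math. Oper. Res., **1**, 197–208 (1976).

[5] R. CAVAZOS-CADENA, *Cesàro convergence of the undiscounted value iteration method in Markov decision processes under the Lyapunov stability condition,* Bol. Soc. Mat. Mexicana, **38** (1993).

[6] R. CAVAZOS-CADENA, *Undiscounted value iteration in stable Markov decision chains with bounded rewards,* J. Math. Systems Estim. Control, **6** (1996).

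[7] R. CAVAZOS-CADENA AND E. FERNÁNDEZ-GAUCHERAND, *Value iteration in a class of average controlled Markov chains with unbounded costs: necessary and sufficient conditions for pointwise convergence,* J. Appl. Probab., **33**, 986–1002 (1996).

[8] P. ERDŐS, W. FELLER AND H. POLLARD, *A property of power series with positive coefficients,* Bull. Amer. Math. Soc., **55**, 201–204 (1949).

[9] A. FEDERGRUEN, *Successive approximation methods in undiscounted stochastic games,* Oper. Res., **28**, 794–809 (1980).

[10] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities,* J. Res. Nat. Bur. Standards, **49**, 263–265 (1952).

[11] A. HORDIJK, Dynamic Programming and Markov Potential Theory, Mathematical Centre Tract **51**, Mathematisch Centrum, Amsterdam, 1974.

[12] A. HORDIJK, P. J. SCHWEITZER AND H. C. TIJMS, *The asymptotic behaviour of the minimal total expected cost for the denumerable state Markov decision model,* J. Appl. Probab., **12**, 298–305 (1975).

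[13] B. LEMMENS AND M. SCHEUTZOW, *On the dynamics of sup-norm non-expansive maps,* Ergodic Theory Dynam. Systems, **25**, 861–871 (2005).

[14] P. J. SCHWEITZER AND A. FEDERGRUEN, *The asymptotic behavior of undiscounted value iteration in Markov decision problems,* Math. Oper. Res., **2**, 360–381 (1977).

[15] S. SORIN, A First Course on Zero-Sum Repeated Games, Springer, Berlin, 2002.

[16] G. VIGERAL, *A zero-sum stochastic game with compact action sets and no asymptotic value,* Dyn. Games Appl., **3**, 172–186 (2013).

[17] B. ZILIOTTO, *A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games,* Math. Oper. Res., **41**, 1522–1534 (2016); arXiv:1501.06525.
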